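\documentclass[12pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=1in,right=1in,top=1.1in,bottom=1.1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\be}{\mathbf E}
\newcommand{\bp}{\mathbf P}
\newcommand{\bc}{\mathbf c}
\newcommand{\bn}{\mathbf n}
\newcommand{\ii}{\mathrm i}
\newcommand{\cac}{\mathcal C}
\newcommand{\cf}{\mathcal F}
\newcommand{\cg}{\mathcal G}
\newcommand{\ch}{\mathcal H}
\newcommand{\cj}{\mathcal J}
\newcommand{\cp}{\mathcal P}
\newcommand{\cv}{\mathcal V}
\newcommand{\al}{\alpha}
\newcommand{\ep}{\varepsilon}
\newcommand{\ga}{\gamma}
\newcommand{\ka}{\kappa}
\newcommand{\la}{\lambda}
\newcommand{\si}{\sigma}
\newcommand{\vt}{\vartheta}
\DeclareMathOperator{\im}{Im}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
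\newtheorem{hypothesis}[theorem]{Hypothesis}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Sharp thresholds for pathwise control]{Sharp H\"older Thresholds for Pathwise Control in Fractional Rough Environments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the relaxed control of a rough differential equation driven by a fractional Brownian motion of index $H\in(1/3,1)$, with a smooth, uniformly elliptic diffusion coefficient. Controls are $\ep$-H\"older, $\ep\in[0,1]$, and may depend on the whole path of the noise. The drift is smooth in the action, with values in $\theta$-H\"older functions of the state, $\theta\in(0,1)$. If
\[
\theta>\max\Big\{1-\frac1{2H}+\frac1{2(1+\ep)},\ 1-\frac{\ep}{H}\Big\},
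\]
then almost surely the state equation is well posed for all controls at once, and the spike variation formula behind Pontryagin's principle and the $q$-function holds. If the reverse strict inequality holds, then for every such diffusion coefficient there is a drift for which, almost surely, some admissible control produces two trajectories.
\end{abstract}

\maketitle

\section{Introduction}

This article deals with the pathwise model of reinforcement learning developed by Chakraborty, Honnappa and Tindel \cite{CHT}, and by these authors with Ashkarian \cite{ACHT}. A relaxed control is a path $\ga$ of probability measures on an action space $U$. It drives the state through the rough differential equation
\begin{equation}\label{eq:state}
x_t=x_s+\int_s^t\!\int_U b(r,x_r,a)\,\ga_r(da)\,dr+\int_s^t\si(r,x_r)\,d\zeta_r ,
\end{equation}
and on the horizon $[0,1]$ it earns the reward
\begin{equation}\label{eq:reward}
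J_s(\ga,x_s)=\int_s^1F(r,x_r,\ga_r)\,dr+G(x_1).
\end{equation}
The main example of an environment $\zeta$ is a fractional Brownian motion of index $H>1/3$. The control is either measurable or $\ep$-H\"older in Wasserstein distance. It is selected after $\zeta$ is given, so it may anticipate the noise.

For a drift of class $\cac^1$, the article \cite{ACHT} obtains well-posedness of \eqref{eq:state}, a Pontryagin maximum principle, and a Hamiltonian expression for the $q$-function. See \cite{DFG,FHTZ} for other rough maximum principles. We ask how far the assumption on the drift can be lowered.

There is reason to expect a large gain. Without control, an elliptic fractional noise restores uniqueness for $\theta$-H\"older drifts as soon as $\theta>\max\{0,1-\frac1{2H}\}$. This goes back to Davie \cite{Da} and Catellier and Gubinelli \cite{CG} for additive noise, and to Dareiotis and Gerencs\'er \cite{DG} for multiplicative noise. We refer to \cite{CD,GG} for further developments and to \cite{HR} for counterexamples below the classical range. For Brownian noise and adapted controls, a maximum principle with measurable drift is proved in \cite{MT}.

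These results do not apply to pathwise control, because their exceptional set depends on the control. The difficulty is pointed out after Theorem 1.7 in \cite{CG}. The deterministic perturbation estimates of \cite[Theorem 1.6]{CG} and \cite{RT} hold for all perturbations together, but they give up about half a derivative.

We show that anticipation has a real cost, and we compute it. Set
\begin{equation}\label{eq:thresholds}
\theta_1(\ep)=1-\frac1{2H}+\frac1{2(1+\ep)},\qquad \theta_2(\ep)=1-\frac\ep H .
\end{equation}
Let $\si$ be smooth and uniformly elliptic. Suppose that $b$ is $\theta$-H\"older in $x$ with $\theta\in(0,1)$, and that its derivatives in $a$ are $\vt$-H\"older in $x$ with $\vt\ge\theta$. Theorem \ref{thm:pos} states that if $\theta>\theta_1(\ep)$ and $\vt>\theta_2(\ep)$, then well-posedness, differentiability of the flow and the $q$-function formula hold almost surely for all $\ep$-H\"older controls simultaneously.

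Neither exponent can be lowered, for any dimension, any such $\si$ and any $\ep\in[0,1]$. For $\theta<\theta_1(\ep)$, Theorem \ref{thm:phase} produces two trajectories from an autonomous lacunary drift and an arbitrarily small additive control. For $\vt<\theta_2(\ep)$, Theorem \ref{thm:ampl} does the same with a time dependent drift which is linear in the action. That construction is deterministic and works for every $\al$-H\"older rough environment, with $\al$ in place of $H$. In dimension one, both examples make the limit defining the $q$-function diverge (Corollary \ref{cor:Q}).

\begin{remark}
For measurable controls we have $\theta_2(0)=1$. So no H\"older exponent below one suffices in general, whatever the environment. We also have $\theta_1(0)=\frac32-\frac1{2H}$, the exponent of \cite[Theorem 1.14]{CG}. When both noise and control are additive, its sufficiency follows from the argument given there, and Theorem \ref{thm:phase} shows that it is optimal. For $H=1/2$ and $\vt=\theta$ the threshold is $\max\{\frac1{2+2\ep},1-2\ep\}$, which changes regime at $\ep=(\sqrt5-1)/4$.
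\end{remark}

Let us explain the two exponents informally. A component of the drift with frequency $k$ has a gradient of size $k^{1-\theta}$, and the noise decorrelates it in time $\tau=k^{-1/H}$. A control which multiplies this component can follow its sign with amplitude $\tau^\ep$. This separates trajectories at the rate $k^{\theta_2-\theta}$. An additive control needs time $\ell=k^{-1/(1+\ep)}$ to move the state by half a wavelength. By looking ahead, it can thus choose the sign of one fluctuation of size $k^{1-\theta}(\tau\ell)^{1/2}$ on each interval of length $\ell$. This gives the rate $k^{\theta_1-\theta}$.

Several of our tools are borrowed. Nonlinear Young integration, and the principle that averaging along one solution implies uniqueness, come from \cite{CG}. The flow transformation is used in \cite{RS,CD}, and the freezing of $\si$ in \cite{DG}. Union bounds over classes of Lipschitz paths appear in \cite{Da,Sh}, and a related optimization over anticipating H\"older curves is studied for local times in \cite{BB}. What we add is a local comparison of each anticipating trajectory with a small family of adapted ones, together with constructions showing that the resulting bounds are attained. We do not treat the critical cases $\theta=\theta_1$ and $\vt=\theta_2$, nor distributional drifts.

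Section \ref{sec:setting} contains the hypotheses and an averaging estimate. The positive result is proved in Section \ref{sec:pmp}, and the counterexamples are built in Section \ref{sec:sharp}.

\section{The fractional rough setting}\label{sec:setting}

\begin{notation}
We write $f_{uv}=f_v-f_u$, and $[f]_\nu$ is the $\nu$-H\"older seminorm of a path on the interval under consideration. The space $\cac^\theta$ is the usual space of bounded H\"older functions on $\R^m$. For a function of the action we set $f(\mu)=\int_Uf(a)\mu(da)$. Positive constants $c,C$ may change at each occurrence.
\end{notation}

\subsection{Noise, coefficients and controls}

\begin{hypothesis}\label{hyp:noise}
The path $\zeta$ is a $d$-dimensional fractional Brownian motion of index $H\in(1/3,1)$, with its canonical geometric lift. The coefficient $\si$ belongs to $\cac_b^\infty([0,1]\times\R^m;\R^{m,d})$ and satisfies $\si\si^{\mathrm T}\ge c\,\mathrm{Id}$.
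\end{hypothesis}

We realize $\zeta$ on a complete probability space by the Mandelbrot--Van Ness formula, from a two-sided Brownian motion $\mathsf w$. Let $\cf_t$ be generated by the increments of $\mathsf w$ before $t$, and let $\be_t,\bp_t$ denote conditioning on $\cf_t$. For $t\le r$,
\begin{equation}\label{eq:lnd}
\zeta_r-\be_t\zeta_r=c_H\int_t^r(r-q)^{H-1/2}\,d\mathsf w_q
\end{equation}
is independent of $\cf_t$ and has covariance $c(r-t)^{2H}\mathrm{Id}$.

\begin{hypothesis}\label{hyp:drift}
The set $U\subset\R^{d'}$ is compact and convex, $0<\theta<1$ and $\theta\le\vt<2$. The drift $b:[0,1]\times\R^m\times U\to\R^m$ is deterministic, continuous and smooth in $a$. For every multi-index $j\ne0$,
\[
\sup_{t,a}\|b(t,\cdot,a)\|_{\cac^\theta}<\infty,\qquad
\sup_{t,a}\|\partial_a^jb(t,\cdot,a)\|_{\cac^\vt}<\infty .
\]
\end{hypothesis}

As in \cite{ACHT}, the controls range over
\[
\cv^{\ep,L}=\{\ga:[0,1]\to\cp(U)\text{ measurable};\ W_2(\ga_s,\ga_t)\le L|t-s|^\ep\}.
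\]
For $\ep=0$ and large $L$ these are all measurable controls. It will be convenient to allow $\ep>1$, in which case only constant controls remain.

\subsection{Rough flows and Young equations}\label{sec:flow}

Let $\phi_t$ be the flow of $dx=\si(t,x)\,d\zeta$ started at time $0$. We use the following standard facts \cite[Chapters 10 and 11]{FV}, which hold for any $\si\in\cac_b^\infty$ and any geometric $\al$-H\"older rough path with $\al\in(1/3,1]$. Each $\phi_t$ is a smooth diffeomorphism. If the rough path norm on $[0,t]$ is at most $R$, then on $[0,t]\times\R^m$ the matrices $D\phi$, $(D\phi)^{-1}$ and their first three space derivatives are bounded and $\al$-H\"older in time. Moreover
\begin{equation}\label{eq:flow}
|\phi_v(y)-\phi_u(y)-\si(u,\phi_u(y))\zeta_{uv}|\le C(v-u)^{2\al},\qquad u\le v\le t .
\end{equation}
All these constants depend only on $R,\al,\si$.

For a vector field $f$ put $\hat f(t,y)=(D\phi_t(y))^{-1}f(t,\phi_t(y))$. Then $x_t=\phi_t(y_t)$ solves \eqref{eq:state} if and only if
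\begin{equation}\label{eq:ode}
\dot y_t=\hat b(t,y_t,\ga_t).
\end{equation}
This is the usual flow decomposition \cite{RS}, applied to the bounded function of time $t\mapsto b(t,x_t,\ga_t)$. Solutions of \eqref{eq:ode} exist by Carath\'eodory's theorem, and they are Lipschitz.

We will also need the nonlinear Young integral of \cite{CG}.

\begin{lemma}\label{lem:young}
Let $z$ be a $\nu$-H\"older path on an interval $I$, with values in $D\subset\R^m$. Let $M$ be a vector valued function on $I\times D$ such that
\[
|M_{uv}(\xi)-M_{uv}(\xi')|\le\Lambda|\xi-\xi'|(v-u)^{\nu'},\qquad\text{where }\nu+\nu'>1 .
\]
Then the Riemann sums $\sum M_{t_it_{i+1}}(z_{t_i})$ converge, and their limit satisfies
\begin{equation}\label{eq:sew}
\Big|\int_u^vM(dr,z_r)-M_{uv}(z_u)\Big|\le C\Lambda[z]_\nu(v-u)^{\nu+\nu'} .
\end{equation}
Suppose in addition that $\nu=\nu'$, $0\in D$, $M(0)=0$ and $z_{uv}=\int_u^vM(dr,z_r)+\rho_{uv}$. If $\Lambda|I|^\nu$ is smaller than a constant depending only on $\nu$, then
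\begin{equation}\label{eq:gronwall}
[z]_\nu\le2\Lambda|z_s|+2[\rho]_\nu\qquad\text{for every }s\in I .
\end{equation}
\end{lemma}

\begin{proof}
Inequality \eqref{eq:sew} is the sewing lemma applied to $M_{uv}(z_u)$. Under the additional assumptions it gives $[z]_\nu\le\Lambda|z_s|+C\Lambda|I|^\nu[z]_\nu+[\rho]_\nu$, and \eqref{eq:gronwall} follows.
\end{proof}

When $M_{uv}(\xi)=\int_u^vf(r,\xi)\,dr$ with $f$ bounded and continuous in $\xi$, the integral in \eqref{eq:sew} equals $\int_u^vf(r,z_r)\,dr$ by dominated convergence.

\subsection{Averaging along adapted paths}\label{sec:avg}

Assume Hypothesis \ref{hyp:noise}, and let $\theta\in(0,1)$ satisfy $\theta>1-\frac1{2H}$. Define
\[
\ka_0=\theta-1+\frac1{2H},\qquad \ka_1=\min\Big\{\theta,\frac{\ka_0}2\Big\},\qquad \nu=\frac{1+H\ka_0}2\in\Big(\frac12,\frac34\Big).
\]
Let $0<\eta\le\ka_1/10$; this parameter will be decreased later. Choose $\al\in(1/3,H)$ with $\al\ge H(1-\eta)$. We fix $R>0$ and let $\Omega_t\in\cf_t$ be the event that the $\al$-H\"older rough path norm of $\zeta$ on $[0,t]$ is at most $R$. Constants may depend on $R$. Note that $\bp(\Omega_1)\to1$ as $R\to\infty$.

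For a frequency $k\ge1$ put $\tau=k^{-1/H}$, and let $h$ be the largest power of two not exceeding $\tau k^\eta$. For $\Delta\in[0,1]$ set
\[
\omega_k(\Delta)=\min\{\Delta,(\tau\Delta)^{1/2}\}+\Delta/k .
\]
The ratio $\omega_k(\Delta)/\Delta^{1/2}$ is nondecreasing. Since the minimum above is at most $\Delta^\nu\tau^{1-\nu}$,
\begin{equation}\label{eq:omega}
k^{1-\theta}\omega_k(\Delta)\le2k^{-\ka_1}\Delta^\nu .
\end{equation}
Since $h^\al\le k^{2\eta-1}$ and $\ka_0>0$, we also have
\begin{equation}\label{eq:err}
h^\al+kh^{2\al}+kh^{1+\theta\al}\le Ck^{4\eta}(k^{-1}+\tau^{1/2}).
\end{equation}

\begin{lemma}\label{lem:azuma}
Let $g$ be a progressively measurable real process on $[u,v]\subset[0,1]$ with $|g|\le1$, and set $t_i=u+ih$. Assume that $|\be_{t_{i-1}}g_r|\le h^{1/2}$ for $r\in[t_i,t_{i+1})$ and $i\ge1$. Then for all $B>0$,
\[
\bp_u\Big(\Big|\int_u^vg_r\,dr\Big|>B\sqrt{h(v-u)}\Big)\le Ce^{-cB^2}.
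\]
\end{lemma}

\begin{proof}
Let $\xi_i$ be the integral of $g$ over $[t_i,t_{i+1}]\cap[u,v]$. Both $|\xi_0|$ and $\sum_{i\ge1}|\be_{t_{i-1}}\xi_i|$ are at most $\sqrt{h(v-u)}$. At most $(v-u)/h$ of the variables $\xi_i-\be_{t_{i-1}}\xi_i$, $i\ge1$, are nonzero. Along each parity of $i$ they are martingale differences bounded by $2h$. Azuma's inequality concludes.
\end{proof}

\begin{definition}
A continuous adapted process $Y$ on a deterministic interval is called regular if, for $t\le r$, there are $\cf_t$-measurable variables $\bar Y_{t,r}$, continuous in $r$, such that
\[
|\bar Y_{t,r}-Y_t|\le C(r-t)\ \text{ on }\Omega_t,\qquad |Y_r-\bar Y_{t,r}|\le C(r-t)^{1+\theta\al}\ \text{ on }\Omega_1 .
\]
\end{definition}

An adapted solution of $\dot Y=\hat f(t,Y)$ is regular if $f$ is deterministic and bounded in $\cac^\theta$. Indeed, one can take
\[
\bar Y_{t,r}=Y_t+(D\phi_t(Y_t))^{-1}\int_t^rf(q,\phi_t(Y_t))\,dq .
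\]
Deterministic translates and convex combinations of regular processes are regular, with the same constant. By \eqref{eq:flow}, a regular process satisfies on $\Omega_1$, for $0\le r-t\le2h$,
\begin{equation}\label{eq:euler}
\phi_r(Y_r)=\phi_t(\bar Y_{t,r})+\si(t,\phi_t(Y_t))\zeta_{tr}+O(h^{2\al}+h^{1+\theta\al}).
\end{equation}

\begin{proposition}\label{prop:avg}
Let $Y$ be regular on $I$. Let $f$ be a deterministic vector field with $|f|\le1$, such that each $f(t,\cdot)$ has its Fourier transform supported in $\{k/2\le|\xi|\le2k\}$. Let $B\ge1$. Outside an event of probability $Ck^6e^{-cB^2}$, we have on $\Omega_1$
\begin{equation}\label{eq:avg}
\Big|\int_u^v\nabla^j\hat f(r,Y_r)\,dr\Big|\le CBk^{j+4\eta}\omega_k(v-u),\qquad[u,v]\subset I,\quad j=0,1,2 .
\end{equation}
\end{proposition}

\begin{proof}
By Bernstein's inequality, each entry of $k^{-j}\nabla^j\hat f$ is a finite sum of terms $w(r,y)f_1(r,\phi_r(y))$. Here $f_1$ is a scalar function with the same properties as $f$. The weight $w(r,\cdot)$ is $\cf_r$-measurable and bounded on $\Omega_r$, and on $\Omega_1$ it is Lipschitz in $y$ and $\al$-H\"older in $r$.

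The bound \eqref{eq:avg} is trivial if $v-u\le2\tau$. Otherwise, rounding $u,v$ inwards to $\tau\mathbb Z$ changes the integral of such a term by $O(\tau)$. There are at most $Ck^6$ pairs of grid points, so we may fix $u,v$.

Set $\bar g=0$ on $[u,u+h)$. For $r\in[t_i,t_{i+1})$ with $i\ge1$, write $t=t_{i-1}$ and set
\[
\bar g_r=\mathbf 1_{\Omega_t}\,w(t,Y_t)\,f_1\big(r,\phi_t(\bar Y_{t,r})+\si(t,\phi_t(Y_t))\zeta_{tr}\big).
\]
By \eqref{eq:euler} and \eqref{eq:err}, replacing $w(r,Y_r)f_1(r,\phi_r(Y_r))$ by $\bar g_r$ changes the integral by at most $Ck^{4\eta}\omega_k(v-u)$ on $\Omega_1$.

Given $\cf_t$, the argument of $f_1$ is Gaussian with covariance at least $ch^{2H}\mathrm{Id}$, by \eqref{eq:lnd} and ellipticity. On functions with spectrum in the above annulus, the heat semigroup at time $s$ has $L^\infty$ norm at most $Ce^{-csk^2}$ \cite[Lemma 2.4]{BCD}. Hence $|\be_t\bar g_r|\le C\exp(-ck^{2H\eta})\le Ch^{1/2}$. Lemma \ref{lem:azuma}, applied to $\bar g/C$, finishes the proof.
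\end{proof}

\section{Pontryagin maximum principle: H\"older drift setting}\label{sec:pmp}

\subsection{Statement of the theorem and strategy}

Let $x$ be the trajectory of a control $\ga$. Following \cite{ACHT}, let $Q_\beta(t_0,\mu)$ be the reward obtained from $(t_0,x_{t_0})$ when $\ga$ is replaced by a constant $\mu\in\cp(U)$ on $[t_0,t_0+\beta]$. The Hamiltonian is $\ch(t,x,\mu,p)=p\cdot b(t,x,\mu)+F(t,x,\mu)$. We assume that $F$, $G$ and their gradients $DF$, $DG$ in $x$ are bounded and jointly continuous.

\begin{theorem}\label{thm:pos}
Assume Hypotheses \ref{hyp:noise} and \ref{hyp:drift}. Let $\ep\ge0$ be such that $\theta>\theta_1(\ep)$ and $\vt>\theta_2(\ep)$. Outside a single null set, the following holds for all $L>0$ and all $\ga\in\cv^{\ep,L}$.

\smallskip\noindent
{\rm(i)} Equation \eqref{eq:state} has a unique solution for every initial time $s$ and every initial state. It is differentiable in the initial state, with an invertible Jacobian $\cj_{t\leftarrow s}$.

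\smallskip\noindent
{\rm(ii)} Let $x$ be a solution on $[0,1]$, and define the costate
\[
p_t=\cj_{1\leftarrow t}^{\mathrm T}DG(x_1)+\int_t^1\cj_{r\leftarrow t}^{\mathrm T}DF(r,x_r,\ga_r)\,dr .
\]
For every $t_0\in[0,1)$ if $\ep>0$, and for almost every $t_0$ if $\ep=0$, we have for all $\mu\in\cp(U)$
\begin{equation}\label{eq:q}
\lim_{\beta\downarrow0}\frac{Q_\beta(t_0,\mu)-J_{t_0}(\ga,x_{t_0})}{\beta}
=\ch(t_0,x_{t_0},\mu,p_{t_0})-\ch(t_0,x_{t_0},\ga_{t_0},p_{t_0}).
\end{equation}

\smallskip\noindent
{\rm(iii)} If no spike variation at such a time $t_0$ increases the reward, then $\ga_{t_0}$ maximizes $\ch(t_0,x_{t_0},\cdot,p_{t_0})$ over $\cp(U)$.
\end{theorem}

\begin{remark}
The assumption in (iii) holds when $\ga$ is optimal among all measurable controls. For $\ep>0$ a spike variation generally leaves $\cv^{\ep,L}$, so optimality within that class is not the relevant assumption.
\end{remark}

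The proof rests on an averaging estimate along all controlled trajectories. Proposition \ref{prop:avg} does not apply to them directly, since they are not adapted. However, on an interval of length $N^{-1/(1+\ep)}$, each of them stays within $O(1/N)$ of an adapted trajectory with a constant control. Those are few enough for a union bound.

\subsection{Averaging along anticipating trajectories}

We work under the assumptions of Theorem \ref{thm:pos}. Since $\theta_1(\ep)>1-\frac1{2H}$, Section \ref{sec:avg} applies. We decrease $\eta$ so that
\begin{equation}\label{eq:eta}
\eta<\frac{\nu}{1+\ep},\qquad7\eta\le\min\{\theta,\ \theta-\theta_1(\ep),\ \vt-\theta_2(\ep)\}.
\end{equation}
In this section $k$ and $N$ range over $\{1,2,4,\dots\}$. Let $b=\sum_kb_k$ be a Littlewood--Paley decomposition in $x$. Then $|b_k|\le Ck^{-\theta}$, and $|\partial_a^jb_k|\le C_jk^{-\vt}$ for $j\neq0$. The smooth field $b^N=\sum_{k\le N^{1/\theta}}b_k$ is bounded in $\cac^\theta$ uniformly in $N$, and $|b-b^N|\le C/N$.

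\begin{lemma}\label{lem:net}
There is a set $\cp_N\subset\cp(U)$ with at most $\exp(CN^\eta)$ elements such that every $\mu\in\cp(U)$ has some $\mu'\in\cp_N$ with $\sup_{t,x}|b(t,x,\mu)-b(t,x,\mu')|\le C/N$.
\end{lemma}

\begin{proof}
Take an integer $D>d'/\eta$ and cut $U$ into $O(N^{d'/D})$ cells of diameter at most $N^{-1/D}$. Taylor expansion on each cell gives
\[
b(t,x,a)=\sum_{i\le K}\beta_i(t,x)\pi_i(a)+O(1/N),
\]
where $K\le CN^{d'/D}$ and the functions $\beta_i,\pi_i$ are uniformly bounded. It suffices to match the $K$ numbers $\pi_i(\mu)$ within $1/(KN)$. This requires at most $(CKN)^K$ measures.
\end{proof}

A \emph{reference of level $N$} is a solution of $\dot Y=\widehat{b^N}(t,Y,\mu)$ with $\mu\in\cp_N$, started at a time in $N^{-1}\mathbb Z\cap[0,1]$ from a point of $N^{-1}\mathbb Z^m\cap[-N,N]^m$. References are regular, with a common constant.

\begin{lemma}\label{lem:ref}
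Almost surely on $\Omega_1$, the following holds for all large $N$. For every reference $Y$ of level $N$, all $k\le N^{1/\theta}$, $|\xi|\le2$, $a\in U$, $j\le2$, and every interval $[u,v]$ on which $Y$ is defined,
\begin{align}
\Big|\int_u^v\nabla^j\hat b_k(r,Y_r+\xi,a)\,dr\Big|&\le CN^\eta k^{j-\theta+4\eta}\omega_k(v-u),\label{eq:ref1}\\
\Big|\int_u^v\nabla^j\partial_a\hat b_k(r,Y_r+\xi,a)\,dr\Big|&\le CN^\eta k^{j-\vt+4\eta}\omega_k(v-u).\label{eq:ref2}
\end{align}
\end{lemma}

\begin{proof}
The case $k=1$ is trivial. Since $\omega_k(\Delta)\ge\Delta/k$, it is enough to let $(\xi,a)$ range over a net of mesh $k^{-2}$. Apply Proposition \ref{prop:avg} with $B=N^\eta$ to each choice of the parameters. The total probability of failure is at most $CN^C\exp(CN^\eta-cN^{2\eta})$, and the Borel--Cantelli lemma applies.
\end{proof}

The rest of this section is deterministic. We fix a sample in $\Omega_1$ for which Lemma \ref{lem:ref} holds, together with numbers $L$ and $K$. Constants may now depend on all three.

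\begin{proposition}\label{prop:key}
Let $\ga\in\cv^{\ep,L}$, and let $y$ be any solution of \eqref{eq:ode} on an interval $I$ with $\sup_I|y|\le K$. For all $N$, all $|\xi|\le1$ and all $[u,v]\subset I$,
\begin{equation}\label{eq:key}
\Big|\int_u^v\nabla\hat b_N(r,y_r+\xi,\ga_r)\,dr\Big|\le CN^{-\eta}(v-u)^{1/2}.
\end{equation}
\end{proposition}

\begin{proof}
We may assume that $N$ is large. Put $\tau=N^{-1/H}$ and $\ell=N^{-1/(1+\ep)}$. In the first three steps we work on a subinterval of $I$ with left endpoint $s$ and length at most $\ell$.

\smallskip\noindent
\textit{Step 1: Comparison with a reference.}
Choose $\mu\in\cp_N$ approximating $\ga_s$ as in Lemma \ref{lem:net}. Choose a reference $Y$ with control $\mu$, started at or before $s$, such that $|Y_s-y_s|\le C/N$. The difference $z=y-Y$ is bounded by $1$, and it solves
\[
z_{uv}=\int_u^vM(dr,z_r)+\rho_{uv},\qquad
M_{uv}(\xi)=\int_u^v\big[\widehat{b^N}(r,Y_r+\xi,\mu)-\widehat{b^N}(r,Y_r,\mu)\big]dr ,
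\]
with $|\dot\rho|\le C(\ell^\ep+1/N)\le C\ell^\ep$. Sum \eqref{eq:ref1} over $k$, with $j=1$, and use \eqref{eq:omega}. This shows that Lemma \ref{lem:young} applies with $\nu'=\nu$ and $\Lambda=CN^\eta$. By \eqref{eq:eta} we have $\Lambda\ell^\nu\to0$. Thus \eqref{eq:gronwall} gives
\begin{equation}\label{eq:z}
[z]_\nu\le CN^{\eta-1}+C\ell^{1+\ep-\nu}\le CN^{-1}\ell^{-\nu}.
\end{equation}

\smallskip\noindent
\textit{Step 2: A fixed action.}
Let $\Delta=v-u\le\ell$. We apply \eqref{eq:sew} on $[u,v]$, with $\nu'=1/2$, to the path $z+\xi$ and the field $\int\nabla\hat b_N(r,Y_r+\cdot\,,a)\,dr$. By \eqref{eq:ref1} with $j=2$, we may take $\Lambda=CN^{2-\theta+5\eta}\omega_N(\Delta)\Delta^{-1/2}$. Combining this with \eqref{eq:z}, and with \eqref{eq:ref1} for $j=1$, we obtain
\begin{equation}\label{eq:fixed}
\Big|\int_u^v\nabla\hat b_N(r,y_r+\xi,a)\,dr\Big|\le CN^{1-\theta+5\eta}\omega_N(\Delta).
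\end{equation}
By \eqref{eq:ref2}, the same bound holds for $\nabla\partial_a\hat b_N$ with $\vt$ in place of $\theta$.

\smallskip\noindent
\textit{Step 3: The moving control.}
Let $T$ be the integral in \eqref{eq:key}. Cut $[u,v]$ into intervals of length $\Delta_j=2^{-j}\Delta$, and let $T_j$ be obtained from $T$ by freezing $\ga$ at their left endpoints. Let $j_*\le C\log N$ be the first index with $\Delta_{j_*}\le\tau$. The term $T_0$ is bounded by \eqref{eq:fixed}, and a direct estimate gives $|T-T_{j_*}|\le CN^{1-\vt}\tau^\ep\Delta$.

Since $U$ is convex, $|f(\mu)-f(\mu')|\le\sup|\partial_af|\,W_2(\mu,\mu')$ for every smooth $f$. For $1\le j\le j_*$, Step 2 therefore yields
\[
|T_j-T_{j-1}|\le C2^j\Delta_j^\ep N^{1-\vt+5\eta}\omega_N(\Delta_j)
\le CN^{1-\vt+5\eta}\big(\tau^\ep+\tau^{1/2}+N^{-1}\big)\Delta ,
\]
where we used $\tau/2\le\Delta_j\le1$. We sum over $j$ and recall that $\vt\ge\theta$. This gives
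\begin{equation}\label{eq:T}
|T|\le CN^{6\eta}\big(N^{1-\theta}\omega_N(\Delta)+N^{1-\vt}\tau^\ep\Delta\big).
\end{equation}

\smallskip\noindent
\textit{Step 4: Arbitrary intervals.}
If $\Delta>\ell$, add the bounds \eqref{eq:T} over at most $2\Delta/\ell$ pieces of length at most $\ell$. For every $\Delta\le1$ we get
\[
|T|\le CN^{6\eta}\big(N^{1-\theta}(\tau/\ell)^{1/2}+N^{-\theta}+N^{1-\vt}\tau^\ep\big)\Delta^{1/2}.
\]
The three terms in parentheses equal $N^{\theta_1(\ep)-\theta}$, $N^{-\theta}$ and $N^{\theta_2(\ep)-\vt}$. So \eqref{eq:key} follows from \eqref{eq:eta}.
\end{proof}

\begin{proposition}\label{prop:stab}
In the setting of Proposition \ref{prop:key}, let $\tilde y$ be a second solution on $I$ with the same control, and put $z=\tilde y-y$. If $s\in I$ and $|z_s|\le1/C$, then
\begin{equation}\label{eq:stab}
\sup_I|z|\le C|z_s| .
\end{equation}
Furthermore, there is a continuous path $\Gamma$ of invertible matrices, independent of $\tilde y$, such that $z_t=\Gamma_t\Gamma_s^{-1}z_s+o(|z_s|)$ uniformly in $s,t\in I$.
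\end{proposition}

\begin{proof}
Let $M_{uv}(\xi)=\int_u^v[\hat b(r,y_r+\xi,\ga_r)-\hat b(r,y_r,\ga_r)]\,dr$, and let $M^N$ be its component of frequency $N$. Interpolate \eqref{eq:key} with the trivial bound $CN(v-u)$. We find $\nu'>1/2$ such that $|\nabla M^N_{uv}(\xi)|\le CN^{-\eta/2}(v-u)^{\nu'}$ for $|\xi|\le1$. We also have $|\nabla^2M^N_{uv}|\le CN^2(v-u)$. Hence $M$ is $\cac^1$ on the unit ball, and
\[
|\nabla M_{uv}(\xi)|\le C(v-u)^{\nu'},\qquad|\nabla M_{uv}(\xi)-\nabla M_{uv}(0)|\le\varpi(|\xi|)(v-u)^{\nu'},
\]
where $\varpi(r)=C\sum_N\min\{N^{-\eta/2},N^2r\}$ tends to zero with $r$.

The path $z$ is Lipschitz and solves $z_{uv}=\int_u^vM(dr,z_r)$. Apply \eqref{eq:gronwall} on a bounded number of short consecutive intervals, moving away from $s$ in both directions. If $|z_s|$ is small, $z$ remains in the unit ball and $\sup|z|+[z]_{\nu'}\le C|z_s|$. This proves \eqref{eq:stab}.

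Now set $A_{uv}=\nabla M_{uv}(0)$, and let $\Gamma$ be a fundamental matrix of the linear Young equation $d\Gamma=dA\,\Gamma$. By \eqref{eq:sew} for the field $M(\xi)-A\xi$, we have $dz=dA\,z+d\rho$ with $[\rho]_{\nu'}\le C\varpi(C|z_s|)|z_s|$. The path $z_t-\Gamma_t\Gamma_s^{-1}z_s$ solves the same equation and vanishes at $s$. Another application of \eqref{eq:gronwall} bounds it by $C[\rho]_{\nu'}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:pos}}

Letting $R\to\infty$ along the integers, we see that Proposition \ref{prop:stab} holds almost surely, for all $L$ and $K$. It implies (i), with
\[
\cj_{t\leftarrow s}=D\phi_t(y_t)\,\Gamma_t\Gamma_s^{-1}\,(D\phi_s(y_s))^{-1}.
\]

For (ii), let $t_0$ be a right Lebesgue point of $r\mapsto(b(r,x_r,\ga_r),F(r,x_r,\ga_r))$. When $\ep>0$, every point has this property. Let $x^\beta_t=\phi_t(y^\beta_t)$ be the trajectory of the spike variation. It is unique, by (i) applied to the constant control $\mu$ and then to $\ga$. Put $g^0=b(t_0,x_{t_0},\mu)-b(t_0,x_{t_0},\ga_{t_0})$. Equation \eqref{eq:ode} gives
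\[
y^\beta_{t_0+\beta}-y_{t_0+\beta}=\beta\,(D\phi_{t_0}(y_{t_0}))^{-1}g^0+o(\beta).
\]
By Proposition \ref{prop:stab} and the continuity of $\Gamma$, we deduce that $x_t^\beta-x_t=\beta\cj_{t\leftarrow t_0}g^0+o(\beta)$, uniformly in $t\ge t_0+\beta$.

The part of \eqref{eq:reward} earned after time $t_0+\beta$ therefore changes by $\beta\,p_{t_0}\cdot g^0+o(\beta)$. The part earned on $[t_0,t_0+\beta]$ changes by $\beta[F(t_0,x_{t_0},\mu)-F(t_0,x_{t_0},\ga_{t_0})]+o(\beta)$. This proves \eqref{eq:q}. Under the assumption of (iii), the limit in \eqref{eq:q} is nonpositive for every $\mu$, which is the assertion. \qed

\section{Optimality of the thresholds}\label{sec:sharp}

\subsection{Statement of the results}

Throughout this section $\ep\in[0,1]$ and $x_0\in\R^m$ are fixed. We say that \eqref{eq:state} \emph{branches} if, for every $L>0$, there is a continuous path $a:[0,1]\to U$ with $a_0=0$ such that the control $\ga_t=\delta_{a_t}$ belongs to $\cv^{\ep,L}$ and has two distinct trajectories starting from $(0,x_0)$.

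Our first drift has $U=[-1,1]^{2m+1}$. Let $\chi_n:[0,1]\to[0,1]$ be continuous, supported in $[\frac1{n+1},\frac1n]$, and equal to $1$ on the middle half of this interval. For $l=1,\dots,m$ set
\begin{equation}\label{eq:b1}
b^l(t,x,a)=a^0+\sum_{n\ge1}\chi_n(t)\,2^{-n\vt}\big(a^l\cos(2^nx^l)+a^{m+l}\sin(2^nx^l)\big).
\end{equation}

\begin{theorem}\label{thm:ampl}
Let $\zeta$ be any geometric $\al$-H\"older rough path with $\al\in(1/3,1]$, and let $\si\in\cac_b^\infty$ be arbitrary. If $0<\vt<1-\ep/\al$, then equation \eqref{eq:state} with the drift \eqref{eq:b1} branches.
\end{theorem}

Our second drift has $U=[-1,1]$. With $k_n=2^{n!}$, set
\begin{equation}\label{eq:b2}
b^l(x,a)=a+\sum_{n\ge1}k_n^{-\theta}\cos(k_nx^l),\qquad l=1,\dots,m .
\end{equation}

\begin{theorem}\label{thm:phase}
Assume Hypothesis \ref{hyp:noise} and $\max\{0,1-\frac1{2H}\}<\theta<\theta_1(\ep)$. Then, almost surely, equation \eqref{eq:state} with the drift \eqref{eq:b2} branches.
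\end{theorem}

\begin{remark}
These theorems cover every pair $(\theta,\vt)$ in Hypothesis \ref{hyp:drift} for which one inequality of Theorem \ref{thm:pos} is strictly reversed. If $\vt<\theta_2(\ep)$, use \eqref{eq:b1} and take $\al$ close to $H$. If $\theta<\theta_1(\ep)$, use \eqref{eq:b2} with an exponent between $\max\{\theta,1-\frac1{2H}\}$ and $\theta_1(\ep)$. In both cases Hypothesis \ref{hyp:drift} holds for the given pair.
\end{remark}

Both proofs use a function $\psi\in\cac_c^\infty((0,1))$ with $0\le\psi\le1$ and $\psi=1$ on $[\frac14,\frac34]$. They also share the following compactness argument.

\begin{remark}\label{rmk:limit}
Let $\ep'>\ep$. Consider a control made of bumps with disjoint supports, where a bump on an interval of length $\ell$ has size $O(\ell^{\ep'})$ and slope $O(\ell^{\ep'-1})$. Such controls form an equicontinuous family. If all the lengths are at most $\ell_0$, the $\ep$-H\"older constant is $O(\ell_0^{\ep'-\ep})$.

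Suppose that for infinitely many $N$ we have such a control and two solutions of \eqref{eq:ode}, whose initial times tend to $0$ and whose initial points tend to $x_0$. Suppose that their distance at some fixed time is bounded below. The solutions are uniformly Lipschitz and $\hat b$ is continuous. By the Arzel\`a--Ascoli theorem, a subsequence converges to one control with two distinct trajectories from $(0,x_0)$.
\end{remark}

We call the distance between the two solutions of \eqref{eq:ode} the \emph{gap}.

\subsection{Controls acting on the amplitude}

It is well known that a drift of the form $f(x-\zeta_t)$ cancels the effect of an additive noise. The next proof imitates this with a finite dimensional control of prescribed regularity.

\begin{proof}[Proof of Theorem \ref{thm:ampl}]
Choose $\al'<\al$ and $\ep'>\ep$ such that $\ka:=1-\vt-\ep'/\al'>0$. For large $n$, put $k=2^n$ and $\ell=k^{-1/\al'}$. Let $[t,t+\ell]$ be an interval on which $\chi_n=1$. Let $y,\tilde y$ be two solutions with gap at most $1/(4k)$ at time $t$, and put $x_t=\phi_t(y_t)$. On this interval we use the bump $a^0=0$,
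\[
(a_r^l,a_r^{m+l})=\ell^{\ep'}\psi_r\cdot\big(-\sin(kx_t^l),\cos(kx_t^l)\big),\qquad\psi_r=\psi\Big(\frac{r-t}\ell\Big).
\]
Then $b^l(r,x,a_r)=k^{\ka-1}\psi_r\sin(k(x^l-x^l_t))$. Since $D\phi_r=\mathrm{Id}+O(n^{-\al})$, we have
\[
\nabla\hat b(r,\xi,a_r)=k^\ka\psi_r\Big(\operatorname{diag}\big(\cos(k(\phi^l_r(\xi)-x_t^l))\big)+o(1)\Big)
\]
as $n\to\infty$, uniformly in $\xi$.

As $k^\ka\ell\to0$, the gap stays below $1/(2k)$ on the interval. As $k\ell^\al\to0$, every point $\xi$ of the segment $[y_r,\tilde y_r]$ satisfies $k|\phi_r(\xi)-x_t|\le1$. The cosines then exceed $1/2$, so that $\frac d{dr}\log|\tilde y_r-y_r|\ge k^\ka\psi_r/4$. Each bump thus increases the logarithm of the gap by at least $k^\ka\ell/8$. When the control vanishes, the gap is constant.

Suppose that the gap is at least $1/(8k)$ at time $\frac1{n+1}$. We use consecutive bumps until it exceeds $1/(4k)$, and the zero control otherwise. This takes time $O(k^{-\ka}+\ell)=o(n^{-2})$, so the bumps fit into the middle half of $[\frac1{n+1},\frac1n]$. Hence a gap of at least $2^{-n-3}$ at time $\frac1{n+1}$ becomes a gap of at least $2^{-n-2}$ at time $\frac1n$.

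Start with the gap $2^{-N-3}$ at time $\frac1{N+1}$, and run this procedure for $n=N,\dots,n_0$. Remark \ref{rmk:limit}, with $n_0$ large, concludes the proof.
\end{proof}

\subsection{Controls acting on the phase}

For Theorem \ref{thm:phase} we need a lower bound matching the square root cancellation in Proposition \ref{prop:avg}.

\begin{lemma}\label{lem:gauss}
Assume Hypothesis \ref{hyp:noise}, and let $u\ge0$ and $h\ge\tau=k^{-1/H}$. There is an $\cf_u$-measurable variable $\Xi_u\ge0$, with $\|\Xi_u\|_{L^p}\le C_p(\tau/h)^{1-H}$ for all $p<\infty$, such that the following holds. Let $\bc\in\mathbb C^m$ be $\cf_u$-measurable, and let $\si^1,\dots,\si^m$ be the rows of an $\cf_u$-measurable matrix in the range of $\si$. Then
\[
\be_u\Big[\Big(\im\sum_l\bc^l\int_u^{u+h}e^{\ii k\si^l\cdot\zeta_{ur}}\,dr\Big)^2\Big]\ge|\bc|^2\,\tau h\,(c_0-\Xi_u),
\]
where $c_0>0$ depends only on $H$ and $\si$.
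\end{lemma}

\begin{proof}
By stationarity of increments and scaling, we may take $u=0$ and $k=\tau=1$. Use the identity $2(\im Z)^2=|Z|^2-\operatorname{Re}Z^2$. This produces double integrals of $\be_0\exp(\ii(\si^l\cdot\zeta_r\pm\si^{l'}\cdot\zeta_{r'}))$.

Unless $l=l'$ and the sign is negative, the conditional variance of the phase is at least $c\max(r,r')^{2H}$. For $l=l'$ this holds because the kernel in \eqref{eq:lnd} is positive. For $l\ne l'$ and $r\ge r'$, project $\zeta$ on the orthogonal complement of $\si^{l'}$ and use ellipticity. The case $r<r'$ is symmetric. All these terms contribute $O(|\bc|^2)$.

Put $\mathsf m_r=\be_0\zeta_r$. The conditional variance of $\si^l\cdot(\zeta_r-\zeta_{r'})$ lies between $c|r-r'|^{2H}$ and $C|r-r'|^{2H}$. Since $\cos x\ge1-|x|$, the remaining terms sum to at least
\[
|\bc|^2\Big(2c_0h-C\iint_{[0,h]^2}|\mathsf m_r-\mathsf m_{r'}|\,e^{-c|r-r'|^{2H}}\,dr\,dr'\Big).
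\]
Finally, $\dot{\mathsf m}_r=c_H(H-\frac12)\int_{-\infty}^0(r-q)^{H-3/2}d\mathsf w_q$ has $L^p$ norm at most $C_pr^{H-1}$. The last double integral therefore has $L^p$ norm at most $C_ph^H$. We take for $\Xi_0$ the sum of the two error terms, divided by $|\bc|^2h$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:phase}]
Choose $\ep'>\ep$ with $\ka:=\theta_1(\ep')-\theta>0$. We use the notation of Section \ref{sec:avg}, with $10\eta\le\min\{\ka,\ka_1,\frac1H-1\}$ and $R$ fixed.

On the window $I_n=[2^{-n},2^{1-n}]$ we work at the frequency $k=k_n$. Note that $k_{n-1}=k^{1/n}$ and $k_{n+1}=k^{n+1}$. Let $\ell$ be the largest power of two not exceeding $k^{-1/(1+\ep')}$, and put $g=k^{1-\theta}(\tau\ell)^{1/2}$. Since $\ell\ge1/(2k)$ and $k\tau\le k^{-10\eta}$, we have
\begin{equation}\label{eq:scales}
g\ge k^\ka\ell,\qquad h\le2k^{-4\eta}(\tau\ell)^{1/2},\qquad kh^2\le\tau .
\end{equation}
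Throughout, $n_0\le n\le N$ with $n_0$ large. Error terms $o(\cdot)$ refer to $n\to\infty$. They are deterministic and uniform in $N$, and so are the constants.

Cut $I_n$ into blocks $[t,t+\ell]$. On each block we allow two controls,
\[
a_r^\iota=\iota\,\frac{\pi}{k\ell}\,\psi'\Big(\frac{r-t}\ell\Big),\qquad\iota\in\{0,1\}.
\]
These are bumps as in Remark \ref{rmk:limit}. There are countably many finite concatenations of them, and each can be absorbed into a deterministic drift. As $\theta>1-\frac1{2H}$, Theorem \ref{thm:pos} and Proposition \ref{prop:stab} apply to this drift with a large exponent in place of $\ep$. So, almost surely, the trajectories of all these controls are unique and never merge. They are limits of the trajectories of mollified drifts, hence adapted and measurable in the initial point.

\smallskip\noindent
\textit{Step 1: The decision rule.}
Consider a block $[t,t+\ell]$ and two distinct $\cf_t$-measurable points $y,\tilde y$. Put $\bn=(\tilde y-y)/|\tilde y-y|$. Let $Y^{\iota,0}$ and $Y^{\iota,1}$ solve \eqref{eq:ode} with the control $a^\iota$, starting from $y$ and $\tilde y$ respectively. For $\la\in[0,1]$, the process $Y^{\iota,\la}=(1-\la)Y^{\iota,0}+\la Y^{\iota,1}$ is regular. With $e_1,\dots,e_m$ the standard basis, set
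\[
w^l(r,\xi)=\langle\bn,(D\phi_r(\xi))^{-1}e_l\rangle\,\langle e_l,D\phi_r(\xi)\bn\rangle .
\]
Let $t_i=t+ih$. For $r\in[t_i,t_{i+1})$ with $1\le i<\ell/h$, write $s=t_{i-1}$, let $\si_s^l$ be the rows of $\si(s,\phi_s(Y_s^{0,0}))$, and define
\[
\bar g^\iota_r=\im\sum_l\bc_r^{\iota,l}\,e^{\ii k\si^l_s\cdot\zeta_{sr}},\qquad
\bc_r^{\iota,l}=-\mathbf 1_{\Omega_s}\int_0^1w^l(s,Y_s^{\iota,\la})\,e^{\ii k\phi_s^l(\bar Y^{\iota,\la}_{s,r})}\,d\la .
\]
The coefficients $\bc_r^{\iota,l}$ are bounded and $\cf_s$-measurable. Put $\bar g^\iota=0$ on $[t,t+h)$, and let $S^\iota=\int_t^{t+\ell}\bar g^\iota_r\,dr$.

We start two trajectories at time $2^{-N}$, from $x_0$ and $x_0+k_{N+1}^{-2}e_1$. In each window $I_n$ we select, block after block, an index $\iota$ which maximizes $S^\iota$. Once the gap exceeds $1/(2k)$ at an endpoint of a block, we select $\iota=0$ for the rest of the window. After $I_{n_0}$ the control is zero. Each decision uses the noise only up to the end of its block. So the positions at the start $t$ of a block are $\cf_t$-measurable, and the objects above are defined on every block.

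\smallskip\noindent
\textit{Step 2: Growth of the gap on one block.}
Let $\cg$ be the part of $\Omega_1$ on which the following holds for every block of every window $I_n$, and for all $\iota$ and $\la$. For each $n'\ge n$, the process $Y^{\iota,\la}$ satisfies \eqref{eq:avg} at frequency $k_{n'}$, with $B=k_{n'}^\eta$ and $f=(\cos(k_{n'}x^l))_{l\le m}$. It suffices to check this on a net of mesh $k_{n'}^{-2}$ in $\la$, and $I_n$ has at most $2k_n$ blocks. By Proposition \ref{prop:avg}, $\bp(\Omega_1\setminus\cg)\to0$ as $n_0\to\infty$, uniformly in $N$.

We claim that on $\cg$, for a block with $|\tilde y-y|\le1/(2k)$,
\begin{align}
Y_r^{\iota,\la}-Y_r^{0,0}&=\la(\tilde y-y)+\iota\,\frac\pi k\,\psi\Big(\frac{r-t}\ell\Big)(1,\dots,1)+o(1/k),\label{eq:shift}\\
\log\frac{|Y^{\iota,1}_{t+\ell}-Y^{\iota,0}_{t+\ell}|}{|\tilde y-y|}&=k^{1-\theta}S^\iota+O(gk^{-4\eta}).\label{eq:growth}
\end{align}

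It is enough to prove \eqref{eq:shift} for $\la\in\{0,1\}$. By \eqref{eq:avg} and \eqref{eq:omega}, the frequency $k_{n'}$ with $n'\ge n$ displaces each trajectory by at most $Ck_{n'}^{-1-\ka_1/2}$. These contributions sum to $o(1/k)$. The control gives the second term of \eqref{eq:shift} up to $o(1/k)$, because $\int|a^\iota_r|\,dr\le C/k$ and $D\phi_r=\mathrm{Id}+o(1)$ on $I_n$. The lower frequencies have Lipschitz constant at most $Ck_{n-1}$, and $k_{n-1}\ell\to0$. Gronwall's lemma yields \eqref{eq:shift}.

For \eqref{eq:growth}, let $W_{n'}$ be the term of index $n'$ in \eqref{eq:b2}, and put
\[
A^{n'}_{uv}=\int_u^v\!\int_0^1\nabla\hat W_{n'}(r,Y_r^{\iota,\la})\,d\la\,dr .
\]
Define $A^0$ in the same way from the control term. For $n'\ge n$, \eqref{eq:avg} and \eqref{eq:omega} give $[A^{n'}]_\nu\le Ck_{n'}^{-\ka_1/2}$. The sum of these bounds over $n'>n$ is at most $\ell$. The path $\sum_{n'<n}A^{n'}$ has Lipschitz constant at most $Ck_{n-1}$. Hence $A=\sum_{n'}A^{n'}$ converges in $\cac^\nu$ on the block, with $[A]_\nu\le C$.

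The difference $z=Y^{\iota,1}-Y^{\iota,0}$ solves the Young equation $dz=dA\,z$. By Lemma \ref{lem:young}, $z_{t+\ell}=(\mathrm{Id}+A_{t,t+\ell})z_t+O(\ell^{2\nu}|z_t|)$. The left side of \eqref{eq:growth} is therefore $\langle\bn,A^n_{t,t+\ell}\bn\rangle+O(k_{n-1}\ell)$. Next,
\[
\langle\bn,\nabla\hat W_n(r,\xi)\bn\rangle=-k^{1-\theta}\sum_lw^l(r,\xi)\sin(k\phi^l_r(\xi))+O(1).
\]
Insert \eqref{eq:euler} here, and freeze $w^l$ at time $s$. By \eqref{eq:shift}, replacing $\si(s,\phi_s(Y_s^{\iota,\la}))$ by $\si(s,\phi_s(Y_s^{0,0}))$ changes the phases by $O(h^\al)$. In view of \eqref{eq:err}, for $r\ge t+h$ we obtain
\[
\int_0^1\langle\bn,\nabla\hat W_n(r,Y_r^{\iota,\la})\bn\rangle\,d\la=k^{1-\theta}\bar g_r^\iota+O(1).
\]
The total error in \eqref{eq:growth} is thus $O(k_{n-1}\ell+k^{1-\theta}h)$. By \eqref{eq:scales}, this is $O(gk^{-4\eta})$.

\smallskip\noindent
\textit{Step 3: The gain from choosing.}
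Let $c_1>0$ be a small constant. Consider the $\cf_t$-measurable event on which $|\tilde y-y|\le1/(2k)$ and
\begin{equation}\label{eq:good}
\bp_t(\cg)\ge\frac12,\qquad\frac h\ell\sum_i\be_t\Xi_{t_i}\le c_1 .
\end{equation}
We show that on this event
\begin{equation}\label{eq:gain}
k^{1-\theta}\,\be_t\max(S^0,S^1)\ge cgk^{-\eta}.
\end{equation}

If $t_i\le r$, then \eqref{eq:lnd} gives $|\be_{t_i}\bar g_r^\iota|\le C\exp(-ck^2\min(r-t_i,h)^{2H})$. We integrate this bound, and we also use it in Lemma \ref{lem:azuma}. This yields
\begin{equation}\label{eq:moments}
\Big|\be_{t_i}\int_{t_i}^{t+\ell}\bar g_r^\iota\,dr\Big|\le C\tau,\qquad\be_t|S^\iota|^4\le C(h\ell)^2 .
\end{equation}
Put $S=S^1-S^0$ and $\bc_i=(\bc^{1,l}_{t_i}-\bc^{0,l}_{t_i})_{l\le m}$. On $[t_i,t_{i+1})$ the coefficients $\bc_r^{\iota,l}$ vary by $O(kh)$. By \eqref{eq:moments} and $kh^2\le\tau$, for $i\ge1$ and $s=t_{i-1}$ we have
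\[
\be_{t_{i+1}}S-\be_{t_i}S=\im\sum_l\bc_i^l\int_{t_i}^{t_{i+1}}e^{\ii k\si_s^l\cdot\zeta_{sr}}\,dr+O(\tau).
\]
These martingale increments are orthogonal. We apply Lemma \ref{lem:gauss} at time $t_i$, after absorbing the factors $e^{\ii k\si^l_s\cdot\zeta_{st_i}}$ into the coefficients. We get
\begin{equation}\label{eq:var}
\be_tS^2\ge\frac{\tau h}2\sum_i\big(c_0\,\be_t|\bc_i|^2-C\,\be_t\Xi_{t_i}\big)-C\,\frac{\tau^2\ell}h .
\end{equation}

Suppose that $s=t_{i-1}$ lies in the middle half of the block. On $\cg$ we have $w^l=\bn_l^2+o(1)$, and \eqref{eq:shift} gives
\[
k\phi^l_s(\bar Y^{\iota,\la}_{s,t_i})=k\phi^l_s(Y_s^{0,0})+k\la(\tilde y-y)^l+\iota\pi+o(1).
\]
Hence $|\bc_i^l|\ge2\cos(\frac12)\bn_l^2-o(1)$. Summing over $l$ gives $\sum_l|\bc_i^l|\ge1$, so $|\bc_i|^2\ge1/m$ on $\cg$. By \eqref{eq:good}, we conclude that $\be_t|\bc_i|^2\ge1/(2m)$ for at least $\ell/(3h)$ indices $i$.

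For $c_1$ small and $n$ large, \eqref{eq:var} now gives $\be_tS^2\ge c\tau\ell$. By H\"older's inequality and \eqref{eq:moments},
\[
\be_t|S|\ge\frac{(\be_tS^2)^{3/2}}{(\be_tS^4)^{1/2}}\ge ck^{-\eta}(\tau\ell)^{1/2}.
\]
We have $2\max(S^0,S^1)=S^0+S^1+|S|$, and $|\be_tS^\iota|\le C\tau\le Ck^{-4\eta}(\tau\ell)^{1/2}$. This proves \eqref{eq:gain}.

\smallskip\noindent
\textit{Step 4: Crossing all the windows.}
We discard $\cg^c$ and the following four events.

First, we discard the event that $\bp_t(\cg)<1/2$ at the start of some block. By Doob's maximal inequality, its probability is at most $2\bp(\cg^c)$.

Second, we discard the event that the second condition in \eqref{eq:good} fails on some block. By the moment bounds of Lemma \ref{lem:gauss}, a block of $I_n$ fails with probability at most $Ck^{-2}$.

Third, we discard the event that for some $n$
\[
\Big|\sum_{\text{blocks of }I_n}k^{1-\theta}\big(\max(S^0,S^1)-\be_t\max(S^0,S^1)\big)\Big|>1 .
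\]
This is a sum of martingale differences. By \eqref{eq:moments}, its variance is at most $Ck^{2-2\theta}h\le Ck^{-\ka_0}$.

Fourth, on $\Omega_1$ all our trajectories stay in a fixed ball. We discard the event that the random constant in \eqref{eq:stab}, for the zero control and this ball, exceeds $k_{n_0}/2$.

The remaining event $E_N$ has probability at least $1-3\bp(\Omega_1^c)-r(n_0)$, where $r(n_0)\to0$ as $n_0\to\infty$, uniformly in $N$.

We show by downward induction that on $E_N$ the gap at the end of $I_n$ is at least $k_n^{-2}$. At the start of $I_n$, its logarithm is at least $-2\log k_{n+1}=-2(n+1)\log k$. Suppose that the gap is at most $1/(2k)$ at all endpoints of blocks of $I_n$. Then the maximizing index is selected on every block. By \eqref{eq:growth}, \eqref{eq:gain} and \eqref{eq:scales}, the logarithm of the gap increases over $I_n$ by at least $c2^{-n}k^{\ka-\eta}-1$. For large $n$ this exceeds $2(n+1)\log k$, a contradiction.

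So the gap exceeds $1/(2k)$ at some endpoint, and the control vanishes from then until the end of $I_n$. If the final gap were smaller than $k^{-2}$, inequality \eqref{eq:stab} would bound the earlier one by $1/(2k)$. This completes the induction.

By Fatou's lemma, infinitely many of the events $E_N$ occur with probability at least $1-3\bp(\Omega_1^c)-r(n_0)$. In that case Remark \ref{rmk:limit} gives a control with two trajectories. For a given $L$, this control belongs to $\cv^{\ep,L}$ once $n_0$ is large. Letting $n_0\to\infty$, then $R\to\infty$, and finally $L\to0$ along a sequence, we obtain the theorem.
\end{proof}

\subsection{Consequence for the $Q$-function}

One might hope to recover \eqref{eq:q} by selecting one trajectory for each control. In dimension one this is impossible.

\begin{corollary}\label{cor:Q}
Let $m=1$, $F=0$ and $G=\arctan$. Let $\ga$ be a control constructed in the proof of Theorem \ref{thm:ampl} or Theorem \ref{thm:phase}. Let $\mu_\pm$ be the Dirac mass at $(\pm1,0,0)$ in the first case and at $\pm1$ in the second. Then, for any selection of trajectories,
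\[
\liminf_{\beta\downarrow0}\big(Q_\beta(0,\mu_+)-Q_\beta(0,\mu_-)\big)>0 .
\]
In particular, the difference quotient in \eqref{eq:q} is unbounded for at least one of $\mu_+,\mu_-$.
\end{corollary}

\begin{proof}
For every $\beta>0$, distinct trajectories of $\ga$ on $[\beta,1]$ do not meet. For the drift \eqref{eq:b1}, this holds because it is Lipschitz on $[\beta,1]$. For \eqref{eq:b2}, it holds because $\ga$ agrees on $[\beta,1]$ with a finite concatenation of bumps. The two solutions constructed above are distinct at times tending to $0$. They can thus be labeled so that $y<\tilde y$ on $(0,1]$.

Let $y^\pm$ be any trajectories of the two spike variations. Since $\hat b$ is continuous and $a_0=0$, both $y^\pm_\beta-y_\beta$ and $y^\pm_\beta-\tilde y_\beta$ equal $\pm\beta+o(\beta)$. For small $\beta$ we therefore have $y^-<y<\tilde y<y^+$ at time $\beta$, and hence at time $1$. As $G\circ\phi_1$ is strictly increasing,
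\[
Q_\beta(0,\mu_+)-Q_\beta(0,\mu_-)\ge G(\phi_1(\tilde y_1))-G(\phi_1(y_1))>0 .\qedhere
\]
\end{proof}

\end{document}
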